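# A Short Proof of Polynomial Time Identifiability of Strict Prefix Deterministic Finite State Transducers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wakatsuki and Tomita showed that strict prefix deterministic finite state transducers (SPDFST's) are polynomial time identifiable in the limit from positive data in the sense of Yokomori. We give a short, self-contained proof that uses neither canonical forms nor characteristic samples. One invariant shows that the learner never overgeneralizes, and one inequality yields both convergence and the error bound. If the target SPDFST has $m$ edges and the examples read so far have length at most $\ell$, then each update takes time polynomial in $m$ and $\ell$, and at most $m(\ell+5)+1$ implicit errors of prediction have occurred.

## 1 Introduction

Yokomori [6] adapted Pitt's notion of polynomial time identification in the limit [3] to positive data, and proved that strictly deterministic automata are identifiable in the resulting sense. Wakatsuki and Tomita [5] obtained the corresponding theorem for SPDFST's. Their argument puts the target in canonical form, relates branchings in its language to its edges, and builds a characteristic sample from shortest paths through states, edges and pairs of consecutive edges. It ends by appealing to an analysis of the learner along the lines of [6]. These steps are stated in [5] without proofs, and we know of no other proof of the theorem.

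We give a complete proof that needs none of these steps. Instead of determining which examples force the correct conjecture, we show that every error makes progress. Each conjecture maps into the target, so it accepts nothing outside the target language and has no more edges than the target. We give each conjecture a positive integer weight. An error that increases the number of edges raises the weight by a bounded amount, and every other error lowers it. The theorem follows, with an explicit error bound of the same order as Yokomori's bound for automata.

The learner is essentially that of [5], with its merging and splitting of edges combined into one operation. Lemma 1 corresponds to parts of Lemma 1 of [5] and is proved here. Learning from positive data by forced state merging goes back at least to Angluin [1]. Folding a graph while keeping a map to a fixed graph is an idea of Stallings [4], and Kapovich and Myasnikov [2, Section 14] use quotients of folded graphs to show that ascending chains of subgroups of bounded rank in a free group terminate. Our contribution is the analysis, in particular Lemma 3. No result of these papers is assumed.

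## 2 Basic Definitions and Notation

Let $\Sigma$ and $\Delta$ be finite alphabets. Pairs $u=(x,y)\in\Sigma^*\times\Delta^*$ are concatenated componentwise. The empty pair is $\lambda=(\varepsilon,\varepsilon)$, and the *length* of $u$ is $|u|=|x|+|y|$. We write $u\wedge u'$ for the componentwise longest common prefix of two pairs, and $w^{-1}u=z$ when $u=wz$. The *key* of $(x,y)\in\Sigma^+\times\Delta^+$ is the pair formed by the first symbol of $x$ and the first symbol of $y$.

A *transducer* $T=(Q,\Sigma,\Delta,\delta,q_0,F)$ has a finite set $Q$ of states, an initial state $q_0$, a set $F\subseteq Q$ of final states, and a finite set $\delta$ of edges. An edge $e=(p,u,q)$ has a *source* $p$, an *end* $q$, and a *label* $u$. Throughout the paper, as in the definition of SPDFST's in [5], **all edge labels lie in $\Sigma^+\times\Delta^+$**. The key and the length $|e|$ of an edge are those of its label, and $\|T\|=\sum_{e\in\delta}|e|$. A state is *isolated* if it is not initial and lies on no edge.

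We write $p\xrightarrow{u}q$ for a path from $p$ to $q$ whose labels concatenate to $u$. Thus $u=\lambda$ if the path is empty, and $u\in\Sigma^+\times\Delta^+$ otherwise. The language $L(T)$ consists of the labels of the paths from $q_0$ to $F$.

A *positive presentation* of $L(T)$ is a sequence $u_1,u_2,\dots$ that lists exactly the elements of $L(T)$, with repetitions allowed. A learner starts with a conjecture $T_0$ and outputs $T_i$ after reading $u_i$. It makes an *implicit error of prediction*, or simply an *error*, at step $i$ if $u_i\notin L(T_{i-1})$.

A class of transducers is *polynomial time identifiable in the limit from positive data in the sense of Yokomori* [6] if some learner, with conjectures in the class, has the following properties for every target $T$ in the class and every positive presentation of $L(T)$.

- The conjectures are eventually equal to one transducer accepting $L(T)$.
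- The time spent at step $i$ is bounded by a fixed polynomial in the size of $T$ and $|u_1|+\dots+|u_i|$.
- The number of errors up to step $i$ is bounded by a fixed polynomial in the size of $T$ and $\max_{j\le i}|u_j|$.

## 3 Strict Prefix Deterministic Finite State Transducers

**Definition 1.** A transducer is an *SPDFST* if

- **(A)** distinct edges have distinct keys, and
- **(B)** the keys of distinct edges with a common source differ in both components.

This restates Definition 1 of [5]. Condition (1) there is our convention on labels, and conditions (2) and (3) together are (B). Condition (4) says that edges with the same key have the same source and the same end, which in the presence of (B) is equivalent to (A).

**Lemma 1.** *Let $p\xrightarrow{u}q$ and $p'\xrightarrow{u'}q'$ be nonempty paths in an SPDFST such that $u$ and $u'$ have the same key, and let $w=u\wedge u'$. Then $p=p'$, and for some state $r$ there are paths*
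$$p\xrightarrow{w}r,\qquad r\xrightarrow{w^{-1}u}q,\qquad r\xrightarrow{w^{-1}u'}q'.$$

*Proof.* By (A), the two paths have the same first edge, so $p=p'$. Let $p\xrightarrow{v}r$ be their longest common initial path, and write $u=vz$ and $u'=vz'$. Either one of $z,z'$ is $\lambda$, or the paths leave $r$ by distinct edges, whose keys differ in both components by (B). In either case $z\wedge z'=\lambda$, so $v=w$. ∎

**Definition 2.** A *morphism* $f\colon G\to H$ of transducers is a map on states that sends the initial state to the initial state and final states to final states, such that for every edge $e=(p,u,q)$ of $G$ there is a path $f(p)\xrightarrow{u}f(q)$ in $H$. We fix one such path and call it the *image* of $e$. We write $G\to H$ if a morphism exists.

Morphisms compose, and $G\to H$ implies $L(G)\subseteq L(H)$. Given a morphism $f$, let $\hat e$ be the first edge of the image of $e$. It has the same key as $e$, its source is the image of the source of $e$, and $|\hat e|\le|e|$. In particular, $e\mapsto\hat e$ is injective when $G$ satisfies (A).

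**Lemma 2.** *If $G$ satisfies (A), $T$ is an SPDFST, and $G\to T$, then $G$ is an SPDFST with no more edges than $T$.*

*Proof.* The injection $e\mapsto\hat e$ preserves keys and sends edges with a common source to edges with a common source. Hence $G$ inherits (B) from $T$. ∎

Give each final state weight $1$, each non-final state weight $2$, and each edge $e$ weight $|e|$. The *weight* $W(G)$ is the total weight of the states and edges of $G$. It is a positive integer.

**Lemma 3.** *Let $f\colon G\to H$ be a morphism of SPDFST's, where $H$ has no isolated state and no edge longer than $\ell$. If $H$ has $k$ more edges than $G$, then*
$$W(H)\le W(G)+k(\ell+4).$$
*If $k=0$ and $L(G)\ne L(H)$, then $W(H)<W(G)$.*

*Proof.* Call an edge of $H$ *old* if it has the form $\hat e$, and *new* otherwise. There are $k$ new edges.

Every state $s$ of $H$ that lies on no new edge is in the range of $f$. This is clear if $s$ is initial. If an old edge $\hat e$ leaves $s$, then $s$ is the image of the source of $e$. In the remaining case, no edge leaves $s$ and some old edge $\hat e$ enters it. The image of $e$ begins with $\hat e$ and cannot continue beyond $s$, so $s$ is the image of the end of $e$.

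Neither $f$ nor $e\mapsto\hat e$ increases weights, so the range of $f$ and the old edges together weigh at most $W(G)$. The rest of $H$ consists of the $k$ new edges and at most $2k$ states lying on them, and weighs at most $k\ell+4k$. This proves the inequality.

Suppose that $k=0$ and $W(H)=W(G)$. Then the surjections $f$ and $e\mapsto\hat e$ must be bijections that preserve weights. So $f(p)$ is final exactly when $p$ is, and the image of each $e$ is the single edge $\hat e$. Thus $f$ is an isomorphism, and $L(G)=L(H)$. ∎

## 4 Identifying SPDFST's

To *link* a state $p$ to a state $q$ by $u$ means to add the edge $(p,u,q)$ if $u\in\Sigma^+\times\Delta^+$, and to merge $p$ with $q$ if $u=\lambda$. A merged state is initial, or final, if one of its constituents is.

Let $(p,u,q)$ and $(p',u',q')$ be distinct edges with the same key, and let $w=u\wedge u'$. To *fold* these edges, do the following, carrying out all mergers last.

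1. Delete both edges and merge $p$ with $p'$.
2. Add a new non-final state $r$ and the edge $(p,w,r)$.
3. Link $r$ to $q$ by $w^{-1}u$, and link $r$ to $q'$ by $w^{-1}u'$.

A fold creates no isolated state and does not increase the maximum length of an edge.

**Lemma 4.** *Let $G\to T$, where $T$ is an SPDFST. Then the fold of any two distinct edges of $G$ with the same key is defined, and its result $G'$ satisfies $G\to G'\to T$ and $\|G'\|<\|G\|$.*

*Proof.* Let $f\colon G\to T$, and apply Lemma 1 to the images of the two edges. It gives $f(p)=f(p')$ and a state of $T$, which we take as $f(r)$, with paths
$$f(p)\xrightarrow{w}f(r),\qquad f(r)\xrightarrow{w^{-1}u}f(q),\qquad f(r)\xrightarrow{w^{-1}u'}f(q').$$
So $w^{-1}u$ and $w^{-1}u'$ each lie in $(\Sigma^+\times\Delta^+)\cup\{\lambda\}$, and the links are defined. Every added edge has an image in $T$. Only states with the same value of $f$ are merged, because a path labelled $\lambda$ is empty. Hence $f$ induces a morphism $G'\to T$.

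Each deleted edge is replaced by a path through $r$ with the same label, so $G\to G'$. Finally, the common prefix is now stored once instead of twice, so $\|G'\|\le\|G\|-|w|<\|G\|$. ∎

The learner is as follows. The edges to be folded may be chosen by any fixed polynomial time rule, and the alphabets of a conjecture consist of the symbols on its edges.

```
Input:  a positive presentation u_1, u_2, ...
Output: conjectures T_1, T_2, ...
Procedure FOLD
begin
  T_0 := one non-final initial state and no edges;
  for i = 1, 2, ... do
    read u_i;  G := T_{i-1};
    if u_i is not in L(G) then
      add a new final state s to G;
      link the initial state to s by u_i;
      while two distinct edges of G have the same key do
        fold them
      od
    fi;
    output T_i := G
  od
end
```

**Theorem 1.** *The class of SPDFST's is polynomial time identifiable in the limit from positive data in the sense of Yokomori. More precisely, let $T_*$ be an SPDFST with $m$ edges, run FOLD on a positive presentation of $L(T_*)$, and fix a step $i$. Put $\ell=\max_{j\le i}|u_j|$.*

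1. *$T_i$ is an SPDFST with $\{u_1,\dots,u_i\}\subseteq L(T_i)\subseteq L(T_*)$.*
2. *Step $i$ takes time polynomial in $m$ and $\ell$.*
3. *At most $m(\ell+5)+1$ errors occur up to step $i$.*
4. *The conjectures are eventually equal to one SPDFST accepting $L(T_*)$.*

*Proof.* (1) We show by induction that step $i$ terminates, that $T_i$ is an SPDFST accepting $u_i$, and that
$$T_{i-1}\to T_i\to T_*. \tag{$*$}$$
Clearly $T_0$ is an SPDFST and $T_0\to T_*$. If step $i$ is not an error, there is nothing to prove. Otherwise, extend the morphism $T_{i-1}\to T_*$ by sending $s$ to the end of an accepting path for $u_i$ in $T_*$. On entering the while loop we then have $T_{i-1}\to G\to T_*$ and $u_i\in L(G)$. By Lemma 4, these properties persist and the loop terminates. On exit $G$ satisfies (A), so it is an SPDFST by Lemma 2. This completes the induction, and (1) follows from $(*)$.

By $(*)$ and Lemma 2, the number of edges of the conjectures never decreases and never exceeds $m$. Also, no transducer built up to step $i$ has an isolated state or an edge longer than $\ell$.

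(2) By (A), one deterministic pass decides whether $u_i\in L(T_{i-1})$. On entering the while loop, $\|G\|\le(m+1)\ell$. By Lemma 4 there are at most $(m+1)\ell$ folds, each performed on a transducer of size $O((m+1)\ell)$ and in time polynomial in that size.

(3) Call an error *growing* if it increases the number of edges of the conjecture. There are at most $m$ growing errors, and they add at most $m$ edges in total. By Lemma 3, those up to step $i$ raise the weight by at most $m(\ell+4)$ in total. Any other error, say at step $j$, lowers the weight, by Lemma 3 and because $u_j\in L(T_j)\setminus L(T_{j-1})$. Steps without an error change nothing. Since $W(T_0)=2$ and $W(T_i)\ge1$, at most $m(\ell+4)+1$ errors up to step $i$ are not growing. Adding the growing errors gives the bound.

(4) Once all growing errors have occurred, every further error lowers a positive integer. So there are finitely many errors, even if the examples have unbounded length, and the conjecture is eventually constant. By (1), the final conjecture accepts every example and nothing outside $L(T_*)$. Its language is therefore $L(T_*)$. ∎

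Like the learner of [5], FOLD is iterative, consistent and conservative: it computes $T_i$ from $T_{i-1}$ and $u_i$ alone, its conjecture accepts all examples read so far, and it changes the conjecture only after an error.
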